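# A Short Proof of Convergence for Noisy Sticky Projected Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Avdiukhin, Jin and Yaroslavtsev showed that, under $k$ linear inequality constraints, Noisy Sticky Projected Gradient Descent reaches an $\varepsilon$-second-order stationary point with respect to active constraints after $\tilde O(\frac{1}{\varepsilon^2}+\frac{k}{\sqrt\varepsilon})$ gradient evaluations. We give a short proof of this theorem that keeps their parameters and assumes no result about escaping saddle points. Its central estimate is one application of the Cauchy–Schwarz inequality. With rescaled thresholds, the same proof also saves two logarithmic factors.

## 1. Introduction

A small random perturbation lets gradient descent leave a strict saddle point in polynomial time [6], and the dimension enters the running time only through logarithms [7]. Under inequality constraints, even recognizing a local minimum is NP-hard [11]. One can accept a running time exponential in the number of constraints [3], or measure curvature only along the active constraints [2, 10]. Avdiukhin, Jin and Yaroslavtsev [2] follow the second route with Noisy Sticky Projected Gradient Descent (Noisy SPGD). Their proof distinguishes five cases and obtains the hard one from the unconstrained analysis in [7].

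The simplest version of that analysis known to us is due to Jin, Netrapalli, Ge, Kakade and Jordan [8]. It shows that two trajectories whose starting points differ along a direction of negative curvature separate exponentially fast. To do so, it freezes the Hessian at the saddle and expands the difference of the trajectories into a leading term and a sum of propagated errors. An induction over the whole history then shows that the leading term dominates. Zhang and Li [12] obtain better logarithmic factors with a different algorithm, a renormalized power method, which they analyze by tracking spectral subspaces.

### 1.1. Our Contributions

We reprove the main theorem of [2] from first principles.

**Theorem 1 (Informal)** *Suppose that $f$ is bounded below on a polyhedron with $k$ constraints and has Lipschitz gradient and Hessian. Noisy SPGD stops after $\tilde O(\frac1{\varepsilon^2}+\frac k{\sqrt\varepsilon})$ gradient evaluations, and w.h.p. its output is $\varepsilon$-second-order stationary with respect to active constraints.*

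The main simplification is in the separation estimate. For a symmetric matrix $M$,
$$\|M\mathbf u\|^2=\langle \mathbf u,M^2\mathbf u\rangle\le\|\mathbf u\|\,\|M^2\mathbf u\|,$$
so the growth factor of the power method never decreases. If the matrix changes between steps, the growth factor drops by at most the norm of the change. For two gradient descent trajectories, the sum of these changes is controlled by the lengths of the trajectories. Hence two short trajectories that begin to separate must keep separating.

This replaces the expansion, the propagated errors and the induction of [8] with a telescoping sum. It also applies to trajectories that travel a logarithmic factor farther, which gives Corollary 7. A second, smaller simplification is that one potential function accounts for all iterations, including those that meet a constraint.

Several ideas are borrowed. Comparing two trajectories to show that the bad perturbations form a thin set is from [7]. Bounding movement by the decrease in the objective is the "improve or localize" principle of [8, 9]. Charging each constraint once is from [2]. The displayed inequality is classical, and is a discrete form of the logarithmic convexity method for evolution equations [1]. A related monotonicity property, for the distance from one trajectory to a saddle, appears in [5]. To our knowledge, using the inequality together with a path length bound to analyze perturbed gradient descent is new.

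## 2. Preliminaries

We minimize $f\colon\mathbb R^d\to\mathbb R$ over $\mathcal M=\{\mathbf x\mid \mathbf B\mathbf x\ge\mathbf c\}$, where $\mathbf B$ has $k$ rows. The gradient of $f$ is $L$-Lipschitz and its Hessian is $\rho$-Lipschitz. The starting point $\mathbf x^{(0)}\in\mathcal M$ satisfies $f(\mathbf x^{(0)})-\inf_{\mathcal M}f\le\Delta$, and $\delta\in(0,1)$ is the allowed failure probability.

We normalize so that $L\ge\sqrt{\rho\varepsilon}$ and $\Delta\ge\varepsilon^{3/2}/\sqrt\rho$. Both hold for small $\varepsilon$, and can be arranged for any $\varepsilon$ by enlarging the upper bounds $L$ and $\Delta$. As in [2], $\tilde O$ suppresses dependence on $L,\rho,\Delta$ and logarithms of $d,\frac1\varepsilon,\frac1\delta$.

For $\mathbf x\in\mathcal M$, let $\mathcal A(\mathbf x)$ be the affine subspace on which all constraints tight at $\mathbf x$ remain tight. It is $\mathbb R^d$ if there are none. Let $f_{\mathbf x}$ be the restriction of $f$ to $\mathcal A(\mathbf x)$. Its derivatives, taken within this subspace, are the projected gradient and Hessian of $f$, and they have the same Lipschitz bounds.

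**Definition 2 ([2])** *A point $\mathbf x\in\mathcal M$ is an $\varepsilon$-second-order stationary point with respect to active constraints ($\varepsilon$-SOSPAC) if*
$$\|\nabla f_{\mathbf x}(\mathbf x)\|<\varepsilon\qquad\text{and}\qquad\lambda_{\min}(\nabla^2f_{\mathbf x}(\mathbf x))>-\sqrt{\rho\varepsilon}.$$

Both conditions are vacuous when $\mathcal A(\mathbf x)$ is a point. Table 1 lists the parameters of [2] and three abbreviations, $\gamma$, $T$ and $R$.

| Notation | Value | Role |
|---|---|---|
| $c$ | $10^{-3}$ | Absolute constant |
| $\chi$ | $3\max(\log\frac{dL\Delta}{c\delta\varepsilon^2},4)$ | Logarithmic factor |
| $\gamma$ | $\sqrt{\rho\varepsilon}$ | Curvature tolerance |
| $\eta$ | $c/L$ | Step size |
| $r$ | $\sqrt c\,\varepsilon/(\chi^2L)$ | Perturbation radius |
| $g_\theta$ | $Lr$ (less than $\varepsilon$) | Gradient norm that triggers an escape attempt |
| $f_\theta$ | $c\gamma^3/(\chi^3\rho^2)$ | Decrease required of an attempt |
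| $t_\theta$, $T$ | $\chi L/(c^2\gamma)$, $\lceil t_\theta\rceil$ | Duration of an attempt |
| $R$ | $\gamma/(2\rho)$ | Path length bound in the analysis |

Table 1: Parameters

## 3. Algorithm

Write $\mathcal P_{\mathcal S}$ for the Euclidean projection onto $\mathcal S$. For $\mathbf y\in\mathcal A(\mathbf x)$, define the step
$$S_{\mathbf x}(\mathbf y)=\mathcal P_{\mathcal M\cap\mathcal A(\mathbf x)}(\mathbf y-\eta\nabla f(\mathbf y)).$$
We call the step *free* if $\mathcal A(S_{\mathbf x}(\mathbf y))=\mathcal A(\mathbf x)$. Otherwise we say that it *sticks*.

**Algorithm 1: Noisy SPGD.** Set $\mathbf x=\mathbf x^{(0)}$ and repeat the following iteration.

- If $\|\nabla f_{\mathbf x}(\mathbf x)\|\ge g_\theta$, replace $\mathbf x$ by $S_{\mathbf x}(\mathbf x)$.
- Otherwise call Algorithm 2 at $\mathbf x$. If it returns $\perp$, output $\mathbf x$ and stop. If it returns a point, replace $\mathbf x$ by that point.

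**Algorithm 2: `EscapeSaddlePoint`$(\mathbf x)$.**

1. Draw $\mathbf y_0$ uniformly from the ball of radius $r$ around $\mathbf x$ in $\mathcal A(\mathbf x)$.
2. For $t=0,\dots,T-1$, set $\mathbf y_{t+1}=S_{\mathbf x}(\mathbf y_t)$, and return $\mathbf y_{t+1}$ if this step sticks.
3. Return $\mathbf y_T$ if $f(\mathbf x)-f(\mathbf y_T)>f_\theta$, and $\perp$ otherwise.

This is the algorithm of [2], with $t_\theta$ rounded and three misprints in its listings corrected. The threshold $g_\theta$ is taken from their table, and the inner gradient is evaluated at the inner iterate. Also, the point tested for a new constraint is the point returned, as their sticking rule requires. The perturbed point $\mathbf y_0$ may be infeasible, and our proof covers this case.

## 4. Main Result

Lemma 3 is the separation estimate. It yields Lemma 4, which says that the algorithm rarely stops at a saddle. Lemma 5 bounds the running time. Appendix A contains all proofs.

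**Lemma 3** *Let $h=f_{\mathbf x}$, and let $\mathbf v$ be a unit vector with $\mathbf v^\top\nabla^2h(\mathbf x)\mathbf v\le-\gamma$. Let $(\mathbf y_t)$ and $(\mathbf z_t)$ be trajectories of unconstrained gradient descent on $h$ with step size $\eta$, with $\mathbf y_0-\mathbf z_0$ parallel to $\mathbf v$. If the polygonal paths $\mathbf x,\mathbf y_0,\dots,\mathbf y_T$ and $\mathbf x,\mathbf z_0,\dots,\mathbf z_T$ each have length at most $R$, then*
$$\|\mathbf y_T-\mathbf z_T\|\ge(1+\eta\gamma/2)^T\,\|\mathbf y_0-\mathbf z_0\|.$$

**Lemma 4** *If $\|\nabla f_{\mathbf x}(\mathbf x)\|<g_\theta$ and $\mathbf x$ is not an $\varepsilon$-SOSPAC, then Algorithm 2 returns $\perp$ with probability at most $p=\frac{dR}{r}e^{-250\chi}$.*

An iteration that sticks may increase the objective, but it loses a dimension. We therefore measure progress by
$$\Phi(\mathbf x)=f(\mathbf x)+2f_\theta\dim\mathcal A(\mathbf x).$$

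**Lemma 5** *An iteration of Algorithm 1 that does not stop decreases $\Phi$ by at least $f_\theta$ if it calls Algorithm 2, and by at least $f_\theta/T$ otherwise.*

**Theorem 6** *Algorithm 1 always stops within*
$$O\left(\frac{\chi^4L\Delta}{\varepsilon^2}+\frac{\chi L\min(k,d)}{\sqrt{\rho\varepsilon}}\right)=\tilde O\left(\frac1{\varepsilon^2}+\frac k{\sqrt\varepsilon}\right)$$
*gradient evaluations. Its output is an $\varepsilon$-SOSPAC with probability at least $1-\delta$.*

The proof leaves room for larger thresholds.

**Corollary 7** *If $r$ and $g_\theta$ are multiplied by $\chi/12$ and $f_\theta$ by $(\chi/12)^2$, then Theorem 6 holds with $\chi^2$ in place of $\chi^4$.*

For $k=0$, this lowers the fourth power of the logarithm in the bound of [7] for perturbed gradient descent to a square.

## Appendix A. Proofs for Section 4

Table 1 gives $f_\theta=c^2t_\theta Lr^2$ and $\eta t_\theta f_\theta=(\frac{\gamma}{\chi\rho})^2$. Since $\gamma\le L$ and $\chi\ge12$, we also have $c^2t_\theta\ge12$, $T\le2t_\theta$ and $r\le\frac\gamma{\chi\rho}$. Therefore
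$$4Lr^2\le f_\theta\le T\eta g_\theta^2/2,\tag{1}$$
$$r+2\sqrt{\eta Tf_\theta}\le\frac{4\gamma}{\chi\rho}\le R.\tag{2}$$
Since $1+s\ge e^{s/2}$ on $[0,1]$,
$$(1+\eta\gamma/2)^T\ge e^{\eta\gamma t_\theta/4}=e^{250\chi}.\tag{3}$$

We first record routine facts about a single step. Part (b) is the usual descent inequality [4].

**Lemma 8** *Let $\mathbf x\in\mathcal M$, $h=f_{\mathbf x}$, $\mathbf y\in\mathcal A(\mathbf x)$ and $\mathbf y^+=S_{\mathbf x}(\mathbf y)$.*

*(a) If the step is free, then $\mathbf y^+=\mathbf y-\eta\nabla h(\mathbf y)$. Otherwise $\dim\mathcal A(\mathbf y^+)<\dim\mathcal A(\mathbf x)$.*

*(b) If the step is free or $\mathbf y\in\mathcal M$, then $f(\mathbf y)-f(\mathbf y^+)\ge\frac1{2\eta}\|\mathbf y^+-\mathbf y\|^2$.*

*(c) If $\|\nabla h(\mathbf x)\|<g_\theta$ and $\|\mathbf y-\mathbf x\|\le r$, then $f(\mathbf y)$ and $f(\mathbf y^+)$ are at most $f(\mathbf x)+f_\theta$.*

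**Proof** Let $\mathcal A=\mathcal A(\mathbf x)$ and $\mathbf w=\mathbf y-\eta\nabla h(\mathbf y)\in\mathcal A$. By Pythagoras' theorem, $\mathbf y^+=\mathcal P_{\mathcal M\cap\mathcal A}(\mathbf w)$.

(a) We always have $\mathcal A(\mathbf y^+)\subseteq\mathcal A$, and strict inclusion lowers the dimension. In case of equality, every constraint is either slack at $\mathbf y^+$ or tight on all of $\mathcal A$. Then $\mathbf y^+$ locally minimizes the distance to $\mathbf w$ over $\mathcal A$, so $\mathbf y^+=\mathbf w$.

(b) We have $\langle\mathbf w-\mathbf y^+,\mathbf y-\mathbf y^+\rangle\le0$, by (a) in the first case and by optimality of the projection in the second. Equivalently, $\langle\nabla h(\mathbf y),\mathbf y-\mathbf y^+\rangle\ge\frac1\eta\|\mathbf y^+-\mathbf y\|^2$. By smoothness, the decrease is at least $(\frac1\eta-\frac L2)\|\mathbf y^+-\mathbf y\|^2$, and $L\le\frac1\eta$.

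(c) The projection is nonexpansive and fixes $\mathbf x$, so $\|\mathbf y^+-\mathbf x\|\le r+\eta(g_\theta+Lr)\le2r$. Within distance $2r$ of $\mathbf x$, the function $h$ exceeds $h(\mathbf x)$ by at most $2rg_\theta+2Lr^2=4Lr^2$. Now apply (1). ∎

**Proof of Lemma 3** Let $\mathbf u_t=\mathbf y_t-\mathbf z_t$, where we may assume $\mathbf u_0\ne0$. Put $\mathbf y_{-1}=\mathbf z_{-1}=\mathbf x$, and for $t\ge-1$ define
$$M_t=I-\eta\int_0^1\nabla^2h\big(s\mathbf y_t+(1-s)\mathbf z_t\big)\,ds.$$
Then $\mathbf u_{t+1}=M_t\mathbf u_t$ for $t\ge0$. Each $M_t$ is symmetric, and it is invertible because $\eta L<1$. So $\mathbf u_t\ne0$ for $t\ge0$. The Lipschitz bound on the Hessian gives
$$\sum_{t=0}^{T-1}\|M_t-M_{t-1}\|\le\frac{\eta\rho}2\sum_{t=0}^{T-1}\big(\|\mathbf y_t-\mathbf y_{t-1}\|+\|\mathbf z_t-\mathbf z_{t-1}\|\big)\le\eta\rho R=\frac{\eta\gamma}2.$$

Let $q_t=\|\mathbf u_{t+1}\|/\|\mathbf u_t\|$ for $t\ge0$, and let $q_{-1}=1+\eta\gamma$. We claim that $\|M_{t-1}\mathbf u_t\|\ge q_{t-1}\|\mathbf u_t\|$. For $t=0$, this follows from $\mathbf v^\top M_{-1}\mathbf v\ge1+\eta\gamma$. For $t\ge1$, it follows from symmetry and Cauchy–Schwarz:
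$$\|\mathbf u_t\|^2=\langle\mathbf u_{t-1},M_{t-1}\mathbf u_t\rangle\le\|\mathbf u_{t-1}\|\,\|M_{t-1}\mathbf u_t\|.$$
By the triangle inequality, $q_t\ge q_{t-1}-\|M_t-M_{t-1}\|$. Telescoping gives $q_t\ge1+\eta\gamma/2$ for every $0\le t<T$, and multiplying these bounds proves the lemma. ∎

**Proof of Lemma 4** Let $h=f_{\mathbf x}$ and $m=\dim\mathcal A(\mathbf x)$. Since $g_\theta<\varepsilon$, the curvature condition fails at $\mathbf x$. So $m\ge1$, and there is a vector $\mathbf v$ as in Lemma 3.

Call $\mathbf y_0$ *bad* if it leads to $\perp$. From a bad point all $T$ steps are free, so by Lemma 8(a) they are gradient descent steps on $h$. Moreover, $f(\mathbf y_T)\ge f(\mathbf x)-f_\theta$, while $f(\mathbf y_0)\le f(\mathbf x)+f_\theta$ by Lemma 8(c). Lemma 8(b) then gives
$$\sum_{t<T}\|\mathbf y_{t+1}-\mathbf y_t\|\le\Big(T\sum_{t<T}\|\mathbf y_{t+1}-\mathbf y_t\|^2\Big)^{1/2}\le2\sqrt{\eta Tf_\theta}.$$
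By (2), the path $\mathbf x,\mathbf y_0,\dots,\mathbf y_T$ has length at most $R$.

Any two such paths end within distance $2R$ of each other. By Lemma 3 and (3), two bad points on a line parallel to $\mathbf v$ are therefore at most $2Re^{-250\chi}$ apart.

Let $V$ be the $(m-1)$-dimensional volume of the central section of the sampling ball orthogonal to $\mathbf v$, with $V=1$ if $m=1$. By Fubini's theorem, the bad points have volume at most $2Re^{-250\chi}V$. The ball contains the double cone over this section with apexes $\mathbf x\pm r\mathbf v$, so its volume is at least $2rV/m$. As $m\le d$, the ratio is at most $p$. ∎

**Proof of Lemma 5** No iteration raises $f$ by more than $f_\theta$. Indeed, Lemma 8(c) covers the perturbation together with the step after it, and every other step starts in $\mathcal M$, where Lemma 8(b) applies. An iteration that sticks loses a dimension, so it lowers $\Phi$ by at least $2f_\theta-f_\theta$.

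Suppose that nothing sticks. A call to Algorithm 2 that returns a point then lowers $f$ by more than $f_\theta$, by its final test. A plain step lowers $f$ by at least $\eta g_\theta^2/2\ge f_\theta/T$, by Lemma 8(a,b) and (1). ∎

**Proof of Theorem 6** Let $K=\Delta/f_\theta+2\min(k,d)+1$. Since $d-\min(k,d)\le\dim\mathcal A(\mathbf x)\le d$, the total decrease of $\Phi$ is at most $(K-1)f_\theta$.

An iteration evaluates at most $T+1$ gradients if it calls Algorithm 2, and one otherwise. By Lemma 5, every iteration that does not stop thus lowers $\Phi$ by at least $f_\theta/(T+1)$ per evaluation. Including the last iteration, the algorithm uses at most $(T+1)K$ evaluations. This is the stated bound, because $t_\theta/f_\theta=\chi^4L/(c^3\varepsilon^2)$ and $\Delta\ge f_\theta$.

Lemma 5 also shows that Algorithm 2 is called at most $K$ times. By Lemma 4, conditionally on the past, each call causes an incorrect output with probability at most $p$. It remains to check that $Kp\le\delta$.

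Put $Q=\frac{dL\Delta}{c\delta\varepsilon^2}\le e^{\chi/3}$. Our normalization gives $L\Delta\ge\varepsilon^2$, so $Q\ge d/c\ge2d/\sqrt c$. Using $K\le4d\Delta/f_\theta$,
$$Kp\le\frac{2d^2\chi^5L\Delta}{c^{3/2}\varepsilon^2}\,e^{-250\chi}\le\delta\,Q^2\chi^5e^{-250\chi}\le\delta.\qquad∎$$

**Proof of Corollary 7** The lemmas use $r$, $g_\theta$ and $f_\theta$ only through $g_\theta=Lr<\varepsilon$, inequality (1), and $r+2\sqrt{\eta Tf_\theta}\le R$. The first two survive the rescaling. By (2), the left side of the third becomes at most $\gamma/(3\rho)\le R$. Neither $K$ nor $p$ increases, so $Kp\le\delta$ still holds. Finally, $f_\theta\le\Delta$ remains true, and $t_\theta/f_\theta$ becomes $144\chi^2L/(c^3\varepsilon^2)$. ∎
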